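# One Descent Inequality for Escaping Saddle Points in Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mokhtari, Ozdaglar, and Jadbabaie showed that an $(\epsilon,\gamma)$-second-order stationary point of a smooth function over a compact convex set can be found in $\mathcal O(\max\{\epsilon^{-2},\rho^{-3}\gamma^{-3}\})$ iterations, given $\rho$-approximate solutions of a quadratic subproblem. Their proof analyzes the Frank-Wolfe, projected gradient, and second-order updates separately. We derive the theorem from one inequality that covers all three. The argument needs only a Taylor bound along a segment and the fact that a projection is a nearest point. It also removes a gradient bound from the guarantee for projected gradient descent.

## 1 Introduction

First-order methods for nonconvex problems can stall at saddle points, and constraints limit the directions in which such a point can be left. This paper concerns the problem

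$$\text{minimize } f(x),\qquad \text{subject to } x\in\mathcal C, \tag{1}$$

where $\mathcal C\subset\mathbb R^d$ is nonempty, compact, and convex, and $f$ is twice continuously differentiable on $\mathcal C$.

Mokhtari, Ozdaglar, and Jadbabaie [1] proposed a two-stage method for Problem (1). It takes Frank-Wolfe or projected gradient steps as long as the iterate is far from first-order stationarity, and otherwise looks for a feasible direction of negative curvature. Their main theorem bounds the number of iterations needed to reach an approximate second-order stationary point.

Their proof rests on three descent propositions, one for each update. The longest argument is the one for projected gradient descent. It uses the variational inequality of the projection twice: first to relate the decrease in $f$ to the length of the step, and then to relate that length to stationarity. The second use brings in a bound $K$ on $\|\nabla f\|$.

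**Contributions.** We replace the three propositions with one. A violated optimality condition, of either order, supplies a feasible segment along which an upper model of $f$ decreases. Two of the updates move along that segment. The third, the projected gradient update, minimizes the model over all of $\mathcal C$, so it needs no estimate of its own. The variational inequality, both step-length estimates, and the constant $K$ all disappear. As in [1], the proof ends by summing the decreases. It is given in full in Section 5 and invokes no result from [1].

The assumptions, the algorithm, and the notion of stationarity are those of [1]. So are the stepsizes, except that we cap convex-combination weights at one, as feasibility requires. We recover the constants of [1] for two of the updates and obtain a better, sharp constant for the third. The solvers for ellipsoidal constraints and the stochastic extension in [1] are separate results, which we do not revisit.

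### 1.1 Related work

**Unconstrained case.** Nesterov and Polyak [2] reach second-order stationary points by minimizing a cubic upper model. Explicit negative curvature steps are analyzed in [3] and by Curtis and Robinson [4]. The latter work uses the same quadratic and cubic upper models as we do and obtains a bound of order $\max\{\epsilon^{-2},\gamma^{-3}\}$.

**Constrained case.** The closest work is [1], whose Frank-Wolfe estimate comes from Lacoste-Julien [5]. For a step along a segment, our inequality reduces to the computation of [5] at order one and to that of [1] at order two. Ghadimi, Lan, and Zhang [6] analyze projected gradient descent through the gradient mapping, which is a different measure of stationarity.

Comparing a step with a convenient point on a segment, through the value of a model, is a classical device. Nesterov [7] uses it for convex composite problems, with the segment leading to a minimizer. It also underlies the Cauchy-point conditions of trust-region methods [8]. We borrow this device and apply it to the segment that witnesses nonstationarity.

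Cartis, Gould, and Toint [9] treat all orders of criticality together, using a trust-region method that minimizes Taylor models globally. Nouiehed, Lee, and Razaviyayn [10] analyze a second-order Frank-Wolfe method with an adaptive inner loop and a modified notion of stationarity. They also show that checking that notion is NP-hard in general; see [11] for recent complexity classifications. These works concern other algorithms or other stationarity conditions than the theorem proved here.

## 2 Preliminaries and Definitions

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\pi_{\mathcal C}(z)$ for the point of $\mathcal C$ nearest to $z$. Stationarity is understood as in [1].

**Definition 1.** Let $\epsilon,\gamma>0$. A point $x\in\mathcal C$ is an *$\epsilon$-first-order stationary point* ($\epsilon$-FOSP) if

$$\nabla f(x)^\top(w-x)\ge-\epsilon\qquad\text{for all } w\in\mathcal C.$$

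It is an *$(\epsilon,\gamma)$-second-order stationary point* ($(\epsilon,\gamma)$-SOSP) if, in addition,

$$(w-x)^\top\nabla^2 f(x)(w-x)\ge-\gamma\qquad\text{for all } w\in\mathcal C \text{ with } \nabla f(x)^\top(w-x)=0.$$

We work with constants $L,M,D>0$ for which the following hold for all $x,y\in\mathcal C$.

**Assumption 1.** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$.

**Assumption 2.** $\|\nabla^2 f(x)-\nabla^2 f(y)\|\le M\|x-y\|$.

**Assumption 3.** $\|x-y\|\le D$.

## 3 Main Result

We first recall the method of [1]. At an iterate $x_t$, let $v_t$ be a minimizer of $\nabla f(x_t)^\top v$ over $v\in\mathcal C$. The first stage uses either the Frank-Wolfe update or the projected gradient update:

$$x_{t+1}=x_t+\eta(v_t-x_t)\qquad\text{or}\qquad x_{t+1}=\pi_{\mathcal C}\big(x_t-\tfrac1L\nabla f(x_t)\big). \tag{2}$$

The second stage considers the quadratic program

$$\begin{aligned}&\text{minimize}\quad q(u):=(u-x_t)^\top\nabla^2f(x_t)(u-x_t)\\ &\text{subject to}\quad u\in\mathcal C,\quad \nabla f(x_t)^\top(u-x_t)=0.\end{aligned} \tag{3}$$

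Its optimal value $q^*$ is at most $q(x_t)=0$. For $\rho\in(0,1]$, a *$\rho$-approximate solution* is a feasible point $u_t$ of (3) with $q(u_t)\le\rho q^*$. As in [1], the method has access to such a point. The stepsizes are

$$\eta=\min\Big\{1,\frac{\epsilon}{LD^2}\Big\},\qquad \sigma=\min\Big\{1,\frac{\rho\gamma}{MD^3}\Big\}. \tag{4}$$

> **Algorithm 1** (from [1]). Choose $x_0\in\mathcal C$. For $t=0,1,\dots$:
>
> 1. If $x_t$ is not an $\epsilon$-FOSP, compute $x_{t+1}$ by either update in (2).
> 2. Otherwise, find a $\rho$-approximate solution $u_t$ of (3). If $q(u_t)<-\rho\gamma$, set $x_{t+1}=x_t+\sigma(u_t-x_t)$. If not, return $x_t$ and stop.

**Theorem 1.** *Let Assumptions 1–3 hold, and put $\Delta=f(x_0)-\min_{\mathcal C}f$. For all $\epsilon,\gamma>0$ and $\rho\in(0,1]$, Algorithm 1 returns an $(\epsilon,\gamma)$-SOSP of Problem (1) after at most*

$$\Delta\,\max\Big\{\frac{2}{\eta\epsilon},\ \frac{3}{\sigma^2\rho\gamma}\Big\} \tag{5}$$

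*updates. In particular, once $\epsilon\le LD^2$ and $\rho\gamma\le MD^3$, this bound equals*

$$\Delta\,\max\Big\{\frac{2LD^2}{\epsilon^2},\ \frac{3M^2D^6}{\rho^3\gamma^3}\Big\}=\mathcal O\big(\max\{\epsilon^{-2},\rho^{-3}\gamma^{-3}\}\big).$$

The next section states a descent inequality. The theorem follows by checking that every update meets its hypotheses.

## 4 Descent Step: One Inequality for All Updates

Fix $x\in\mathcal C$ and write $g=\nabla f(x)$, $H=\nabla^2f(x)$, $L_1=L$, and $L_2=M$. The upper models of orders one and two at $x$ are

$$m_1(h)=g^\top h+\frac{L_1}{2}\|h\|^2,\qquad m_2(h)=g^\top h+\frac12h^\top Hh+\frac{L_2}{6}\|h\|^3.$$

For $a>0$, call $w\in\mathcal C$ a *witness of order $k$ and margin $a$* at $x$ if

$$\begin{aligned}k=1:&\quad g^\top(w-x)\le-a;\\ k=2:&\quad g^\top(w-x)\le0\quad\text{and}\quad (w-x)^\top H(w-x)\le-a.\end{aligned}$$

The following proposition says that a feasible point makes progress whenever its model value is no worse than that of a short step toward a witness.

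**Proposition 1.** *Let Assumptions 1–3 hold. Let $w$ be a witness of order $k\in\{1,2\}$ and margin $a$ at $x$, and set $s=\min\{1,\,a/(L_kD^{k+1})\}$. If $y\in\mathcal C$ satisfies*

$$m_k(y-x)\le m_k\big(s(w-x)\big), \tag{6}$$

*then*

$$f(y)-f(x)\ \le\ m_k(y-x)\ \le\ -\frac{k}{(k+1)!}\,as^k. \tag{7}$$

For small margins, $s$ is proportional to $a$, so the decrease has order $a^{k+1}$. This accounts for both exponents in Theorem 1. The remarks below are not used in the proof of the theorem.

### 4.1 First-order updates

**Remark 1.** For $\epsilon<LD^2$, inequality (7) gives the projected gradient update a decrease of at least $\epsilon^2/(2LD^2)$. This exceeds the guarantee $\epsilon^2L/(2(K+LD)^2)$ of [1] by the factor $(1+K/(LD))^2$.

The new constant is sharp. Take $\mathcal C=[0,D]$ and $f(x)=Lx^2/2-bx/D$ with $\epsilon<b\le LD^2$. The origin is not an $\epsilon$-FOSP, and $f(0)-\min_{\mathcal C}f=b^2/(2LD^2)$. Now let $b\downarrow\epsilon$.

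**Remark 2.** The projected gradient version can be run without a linear program. For this purpose [1] suggests a step-length test involving $K$, and Proposition 1 gives a replacement that does not involve $K$. Compute $p=\pi_{\mathcal C}(x_t-\nabla f(x_t)/L)$. Accept it as $x_{t+1}$ if $m_1(p-x_t)\le-\eta\epsilon/2$, and go to Step 2 otherwise.

An accepted step lowers $f$ by at least $\eta\epsilon/2$, by (8) below. Section 5.2 shows that (7) applies to $p$ whenever $x_t$ is not an $\epsilon$-FOSP, so a rejection certifies that $x_t$ is one. Theorem 1 therefore holds for this variant with the same bound.

### 4.2 Second-order update

**Remark 3.** The caps in (4) are inactive for small tolerances, but they cannot be omitted in general. Take $\mathcal C=[0,1]$, $f(x)=-x^2$, $M=1/2$, and $D=\rho=\gamma=1$. At $x_0=0$ we have $u_0=1$, and the uncapped stepsize $\sigma=2$ would leave $\mathcal C$.

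## 5 Appendix

### 5.1 Proof of Proposition 1

Let $h=y-x$ and $\varphi(\tau)=f(x+\tau h)$ for $\tau\in[0,1]$. This segment lies in $\mathcal C$, so Assumption $k$ gives $\varphi^{(k)}(\tau)\le\varphi^{(k)}(0)+L_k\|h\|^{k+1}\tau$. Integrating $k$ times from $0$ and setting $\tau=1$ yields, for any $y\in\mathcal C$,

$$f(y)-f(x)\le m_k(y-x). \tag{8}$$

Moreover,

$$m_k(y-x)\ \le\ m_k\big(s(w-x)\big)\ \le\ -\frac{as^k}{k!}+\frac{L_kD^{k+1}s^{k+1}}{(k+1)!}\ \le\ -\frac{k}{(k+1)!}\,as^k.$$

The first inequality is (6). The second uses the definition of a witness and $\|w-x\|\le D$. The third uses $L_kD^{k+1}s\le a$. $\blacksquare$

### 5.2 Proof of Theorem 1

Each update is a projection onto $\mathcal C$ or a convex combination of points of $\mathcal C$, so all iterates are feasible. For each update, apply Proposition 1 with $x=x_t$, $y=x_{t+1}$, and

$$(k,w,a,s)=\begin{cases}(1,\ v_t,\ \epsilon,\ \eta)&\text{in Step 1},\\ (2,\ u_t,\ \rho\gamma,\ \sigma)&\text{in Step 2}.\end{cases}$$

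The point $w$ is a witness by the test that triggered the update, together with the constraints of (3) when $k=2$. For the Frank-Wolfe and second-order updates, $y-x=s(w-x)$, so (6) holds with equality. For the projected gradient update, the identity

$$m_1(z-x)=\frac L2\,\big\|z-(x-g/L)\big\|^2-\frac{\|g\|^2}{2L}$$

shows that $y$ minimizes $m_1(z-x)$ over $z\in\mathcal C$. Taking $z=x+s(w-x)$ gives (6).

By (7), every update lowers $f$ by at least $\min\{\eta\epsilon/2,\ \sigma^2\rho\gamma/3\}$. The total decrease is at most $\Delta$, so the algorithm stops within the number of updates given in (5).

The algorithm stops only in Step 2, so the returned point is an $\epsilon$-FOSP and $\rho q^*\ge q(u_t)\ge-\rho\gamma$. Hence $q^*\ge-\gamma$, which is the second condition of Definition 1. $\blacksquare$
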